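# Closure Properties and the Power of Membership Queries in Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman (2009) used one-way functions to construct a concept class that is agnostically learnable under the uniform distribution with membership queries, but is hard to learn from random examples. We ask whether such a class can have the closure properties shared by parities, decision trees and halfspaces.

Our main result is that no relativizing construction yields a class closed under substituting variables for variables. Relative to a random oracle and a PSPACE oracle, consider any class of polynomial-size circuits with this closure property. If it is agnostically learnable with queries in polynomial time to accuracy $n^{-a}$, then it is agnostically learnable from random examples in polynomial time to accuracy $n^{-a'}$, for every $a'<a$. The same holds for quasi-polynomial time, and for every idealized primitive that can be implemented statelessly from a random function.

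The obstruction is the identification of two variables. Assuming one-way functions secure against quasi-polynomial-size circuits, we separate the two models in quasi-polynomial time by a class that is closed under fixing, negating and permuting variables.

**Keywords:** agnostic learning, membership query, black-box separation, random oracle, closure properties

## 1. Introduction

An agnostic learner receives arbitrarily labeled examples and must predict almost as well as the best function in a given class (Haussler, 1992; Kearns et al., 1994). Feldman (2009) proved that membership queries are of no use to such a learner if it must work for all marginal distributions. He also proved that they are useful under the uniform distribution if one-way functions exist. For each polynomial $p$, he constructed a class that is agnostically learnable with queries to accuracy $1/p(n)$, yet is not even weakly learnable from random examples.

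Parities already give such a separation if learning noisy parities is hard, by the algorithm of Goldreich and Levin (1989). The purpose of Feldman's construction was to replace this specific assumption by a generic one. The price is an artificial class, and he asked for a separation by a natural class. Diakonikolas et al. (2023) gave one for halfspaces under the Gaussian distribution, again from the hardness of a specific problem. In the other direction, Awasthi et al. (2013) showed how to remove queries of constant locality, and Lange and Qiao (2025) showed that testable learning with queries implies agnostic learning without them.

Thus the known separations have either a natural class or a generic assumption. We study whether one separation can have both.

### 1.1 Our Contribution

We measure naturalness by closure under substitutions. A *minor* of a function is obtained by replacing each variable with a variable, repetitions allowed. Parities, $k$-juntas, size-$s$ decision trees, $s$-term DNF formulas, halfspaces and polynomial threshold functions are all closed under minors.

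Our first result is that no relativizing proof can establish Feldman's separation with a minor-closed class (Th. 5 and Cor. 9). It follows from a structural fact. If all minors of a circuit can be learned agnostically with queries, then the circuit makes no essential use of a random oracle: it is close to a somewhat larger circuit that never calls that oracle (Lemma 6). The result also covers the *crypto oracles* of Lin, Mook and Wichs (2025), which implement generic multilinear groups and ideal obfuscation. We know of no earlier barrier for separating these two learning models. The result leaves open non-relativizing constructions, and it does not conflict with separations from specific assumptions.

Our second result shows that the other usual substitutions cause no such obstruction. We construct a separating class that is closed under fixing, negating and permuting variables (Th. 10). Here the query learner runs in quasi-polynomial time, and the hardness and the assumed security of the one-way function are against quasi-polynomial resources. This construction relativizes, and the first result also holds for quasi-polynomial time. On that time scale, therefore, the separation survives all substitutions that keep variables distinct, and cannot be obtained by relativizing methods once variables may be identified.

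The closest work in technique is by Garg, Gunn and Wang (2025), who used hypercontractivity to rule out black-box constructions of pseudorandom codes (see also Döttling et al., 2025). There a noisy channel supplies correlated inputs. In our setting the learner chooses its own inputs, so the correlation has to be built into the learning problem. Sections 3.1 and 4.1 describe the ideas and their sources.

### 1.2 Organization

Section 2 contains definitions and tools. We prove the barrier in Section 3 and give the construction in Section 4.

## 2. Preliminaries

A concept class is a sequence $\mathcal C=(\mathcal C_n)$ of sets of functions $\{0,1\}^n\to\{-1,1\}$. Logarithms are binary, and *quasi-polynomial* means $2^{\mathrm{polylog}(n)}$. We write $\langle f,g\rangle=\mathbf E_x[f(x)g(x)]$ for uniform $x$, $\chi_\alpha(x)=(-1)^{\alpha\cdot x}$, and $\hat f(\alpha)=\langle f,\chi_\alpha\rangle$. For $B\subseteq[n]$, the string $x\wedge B$ is $x$ with the coordinates outside $B$ set to zero.

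### 2.1 Agnostic Learning

All learning is under the uniform distribution. A distribution $A$ of labeled examples is then determined by the conditional mean $\phi(x)$ of the label, and the error of $h$ is $\Delta(A,h)=(1-\langle\phi,h\rangle)/2$. An agnostic learner with *accuracy* $\varepsilon$ outputs, with probability at least $1-\delta$, a circuit $h$ such that
$$\Delta(A,h)\le\min_{c\in\mathcal C_n}\Delta(A,c)+\varepsilon .$$
We suppress factors polynomial in $\log(1/\delta)$ in running times.

A membership query at $x$ returns an independent label with mean $\phi(x)$. Queries can simulate random examples. In Section 3 the query learner only needs to work when $\phi$ is a Boolean function. The learners that we construct work for every $\phi$.

### 2.2 Substitutions

**Definition 1** *For $\mu:[n]\to[n]$, let $y\circ\mu=(y_{\mu(1)},\dots,y_{\mu(n)})$. The function $f_\mu(y)=f(y\circ\mu)$ is a* minor *of $f$. A* read-once substitution *replaces each variable of $f$ by a constant or by a literal over $y_1,\dots,y_n$, using each $y_k$ at most once.*

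Read-once substitutions include restrictions, negations and permutations of variables, and they are closed under composition.

### 2.3 Oracles

Let $H:\{0,1\}^*\to\{0,1\}$ be a uniformly random function, and let $W$ be a fixed PSPACE-complete language. A *crypto oracle* is a function computed by a stateless deterministic polynomial-time machine with access to $H$ (Lin et al., 2025). In particular, $H$ itself is one.

Relative to an oracle, concepts, learners and hypotheses may all call that oracle, and the concept class may depend on it arbitrarily. The *size* of a circuit is the length of its description. It bounds the number and length of the circuit's queries and the length of its output. A circuit is *$H$-free* if its only oracle gates are $W$-gates.

We use a version of presampling (Unruh, 2007; Coretti et al., 2018). Conditioning on a partial assignment $R$ means conditioning on $H$ agreeing with $R$.

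**Lemma 2** *Restrict $H$ to a finite domain, and let $\mathcal B$ be an event of probability at least $2^{-\beta}$. For every $Q\ge1$ and $\gamma\in(0,1]$ there is a partial assignment $R$ of at most $\beta Q/\gamma$ points, consistent with $\mathcal B$, with the following property. If $Z\in[0,1]$ is the output of a randomized algorithm that makes at most $Q$ queries to $H$, then*
$$\mathbf E[Z\mid\mathcal B,R]\le\mathbf E[Z\mid R]+\gamma .$$

**Proof** Choose $R$ to maximize $\Pr[\mathcal B\mid R]\,2^{-\gamma|R|/Q}$. Comparison with the empty assignment bounds $|R|$. For every assignment $R'$ to at most $Q$ further points,
$$\frac{\Pr[R'\mid\mathcal B,R]}{\Pr[R'\mid R]}=\frac{\Pr[\mathcal B\mid R,R']}{\Pr[\mathcal B\mid R]}\le2^\gamma\le1+\gamma .$$
Fix the algorithm's coins and sum over the leaves of its decision tree. ■

### 2.4 Hypercontractivity and List Decoding

Uniform strings $x,x'$ are *$\rho$-correlated* if the pairs $(x_i,x'_i)$ are independent and $\Pr[x_i\ne x_i']=(1-\rho)/2$. Then $\mathbf E[p(x)p(x')]=\sum_\alpha\rho^{|\alpha|}\hat p(\alpha)^2$. The $(1+\rho_0,2)$-hypercontractive inequality (O'Donnell, 2014, Ch. 9) therefore gives the following bound.

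**Theorem 3** *If $p:\{0,1\}^n\to[0,1]$ and $x,x'$ are $\rho$-correlated with $|\rho|\le\rho_0\le 1$, then $\mathbf E[p(x)p(x')]\le(\mathbf E\,p)^{2/(1+\rho_0)}$.*

**Theorem 4 (Guruswami and Sudan, 1999)** *Given $m$ distinct pairs in $\mathbb F^2$, one can list all polynomials of degree at most $d$ that pass through more than $\sqrt{dm}$ of them, in time polynomial in $m$ and $|\mathbb F|$. The first coordinates of the pairs need not be distinct.*

### 2.5 Pseudorandom Functions

In Section 4, *secure* means that no circuit family of quasi-polynomial size has inverse quasi-polynomial advantage. A secure one-way function yields a secure length-doubling generator, and hence a secure pseudorandom family of functions $\pi_d:\{0,1\}^n\to\{-1,1\}$ with $n$-bit keys (Håstad et al., 1999; Goldreich et al., 1986). These constructions relativize. For almost every $H$, secure one-way functions exist relative to $(H,W)$; see Coretti et al. (2018) for the non-uniform bound.

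## 3. Classes Closed Under Minors

In this section we show that black-box cryptography cannot make queries useful for a minor-closed class.

**Theorem 5** *With probability 1 over $H$, the following holds relative to $(O,W)$ for every crypto oracle $O$. Let $\mathcal C$ be a minor-closed class whose concepts have polynomial-size circuits, and let $a>a'>0$. If $\mathcal C$ is agnostically learnable with membership queries to accuracy $n^{-a}$ in polynomial time, then it is agnostically learnable from random examples to accuracy $n^{-a'}$ in polynomial time. The same holds with quasi-polynomial time in both places.*

### 3.1 Outline

Fix a concept computed by an oracle circuit $C$. Following Impagliazzo and Rudich (1989) and Barak and Mahmoody (2009), we first reveal the oracle points that $C$ asks often. Let $\psi(x)$ be the mean of $C(x)$ over the rest of the oracle. We want to show that $C$ is close to $\psi$.

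Take a random minor of $C$ on $D$ variables, where $2^D$ is somewhat larger than the learner's running time. Balanced inputs to this minor that are far from each other, and from each other's complements, give inputs to $C$ whose correlation is bounded away from $\pm1$. As in the work of Garg et al. (2025), hypercontractivity implies that evaluations on such inputs rarely share an unrevealed oracle point. Nearby inputs may share points, so we place informative labels only on an error-correcting code. Awasthi et al. (2013) used codes in a similar way to remove local queries.

On the code we use labels with mean $(C-\psi)/2$. Subtracting $\psi$ is the step that needs the agnostic model. It makes the labels look like independent coins, so the learner gets no information about the minor. Yet their correlation with the minor is proportional to $\mathbf E[(C-\psi)^2]$. The agnostic guarantee forces this quantity to be small.

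### 3.2 Removing the Random Oracle

We model the learner as a randomized circuit with gates for $H$, $W$ and the labeling function $f$. An ill-formed output is read as a constant hypothesis.

**Lemma 6** *With probability 1 over $H$, the following holds for all sufficiently large integers $T$. Put $D=2\lceil\log T\rceil$. Let $n$, $1/\varepsilon$ and $r$ be positive integers with $D\le n\le T$, $1/\varepsilon\le T$ and $r\le D/2$. Let $C$ be an oracle circuit on $n$ inputs and $L$ a learner, both of size at most $T$. Suppose that for every Boolean $f$ and every $\mu:[n]\to[n]$, with probability at least $1-\varepsilon$ the output $h$ of $L^{H,f}$ satisfies*
$$\langle f,h^H\rangle\ge\langle f,C^H_\mu\rangle-2\varepsilon. \tag{1}$$
*Then some $H$-free circuit of size $2^{O(D^2/r)}$ disagrees with $C^H$ on at most a $36\,\varepsilon D(eD/r)^r$ fraction of the inputs.*

**Proof** Greedily choose a set $\Gamma\subseteq\{0,1\}^D$ of strings of weight $D/2$ whose pairwise distances lie in $[r,D-r]$. There are at least $2^D/(2D)$ strings of this weight, and each choice excludes at most $2(eD/r)^r$ of them. Hence
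$$\theta:=|\Gamma|/2^D\ge\frac1{4D(eD/r)^r}.$$
Set
$$\eta=9\varepsilon/\theta,\qquad \tau=2^{-5D^2/r},\qquad m=\lceil T^2/\tau\rceil,\qquad Q=m+(2^D+4)T .$$
Let $S$ be a circuit size sufficient to simulate $C$ using a hard-wired table of $5T^3Q+m$ oracle values and $T$ further hard-wired bits. We can take $S=2^{O(D^2/r)}$.

Fix $T,n,\varepsilon,r,C,L$. Let $\mathcal B$ be the event that the hypothesis of the lemma holds, but every $H$-free circuit of size at most $S$ disagrees with $C^H$ on more than an $\eta$ fraction of the inputs. This event depends only on the values of $H$ on strings of length at most $T$. We will show that $\Pr[\mathcal B]<2^{-T^2}$. There are $2^{O(T)}$ choices of $(n,\varepsilon,r,C,L)$, so the Borel–Cantelli lemma then completes the proof.

Suppose that $\Pr[\mathcal B]\ge2^{-T^2}$. Apply Lemma 2 with $\gamma=\varepsilon/5$ to obtain $R$ with $|R|\le5T^3Q$. Consider the following experiment, whose computation time is unrestricted.

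1. Start with $R^*=R$. For a point $w$ not assigned by $R^*$, let $p_w(x)$ be the probability that $C(x)$ asks $w$ under a uniform completion of $R^*$. While some such $w$ has $\mathbf E_x\,p_w(x)\ge\tau$, query the first one and add its value to $R^*$. Stop after at most $m$ additions.
2. Let $\psi(x)$ be the mean of $C(x)$ under a uniform completion of $R^*$. Choose $\mu:[n]\to[D]$ uniformly. Independently for each $y\in\{0,1\}^D$, draw $f(y)\in\{-1,1\}$ with mean
$$\tfrac12\big(C^H(y\circ\mu)-\psi(y\circ\mu)\big)\ \text{ if }y\in\Gamma,\qquad 0\ \text{ otherwise}.$$
Regard $f$ as a function on $\{0,1\}^n$ that depends on the first $D$ bits.
3. Run $L^{H,f}$ to obtain $h$. For uniform $u\in\{0,1\}^n$, put $X=f(u)\big(h^H(u)-C^H(u\circ\mu)\big)$.
4. For uniform $x$ and an independent uniform completion $H'$ of $R^*$, let $Y$ be the indicator of $C^H(x)\ne C^{H'}(x)$. Output $Z=X+\theta Y$.

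The experiment makes at most $Q$ queries to $H$, and $Z\in[-2,3]$. Applying Lemma 2 to $(Z+2)/5$ gives
$$\mathbf E[Z\mid\mathcal B,R]\le\mathbf E[Z\mid R]+\varepsilon. \tag{2}$$

**Claim 7** $\mathbf E[Z\mid\mathcal B,R]>5\varepsilon$.

**Proof** Fix $H\in\mathcal B$ that agrees with $R$. This also fixes $R^*$. Inequality (1) fails with probability at most $\varepsilon$, and $X\ge-2$, so $\mathbf E X\ge-4\varepsilon$.

For each $x$, we can sample $C^{H'}(x)$ by answering points assigned by $R^*$ from a table, and answering the $j$-th distinct other point with the $j$-th of $T$ random bits. Every fixing of these bits gives an $H$-free circuit of size at most $S$. Thus $\mathbf EY>\eta$, and $\mathbf EZ>\theta\eta-4\varepsilon=5\varepsilon$. ■

**Claim 8** $\mathbf E[Z\mid R]\le4\varepsilon$.

**Proof** Throughout this proof $H$ is a uniform completion of $R$. Given the outcome of Step 1, it is a uniform completion of $R^*$. For $y\in\Gamma$ the string $y\circ\mu$ is uniform, because $y$ is balanced. Therefore
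$$\mathbf E\big[f(u)C^H(u\circ\mu)\mid R^*\big]=\theta\,\mathbf E_x\frac{1-\psi(x)^2}{2}=\theta\,\mathbf E[Y\mid R^*].$$
It follows that $\mathbf EZ=\mathbf E[f(u)h^H(u)]$, and we bound this last quantity.

First consider Step 1. Take a uniform $x$ independent of $H$. Conditioned on the earlier additions, each added point is asked by $C^H(x)$ with probability at least $\tau$. The added points are distinct, and $C^H(x)$ asks at most $T$ points. So the expected number of additions is at most $T/\tau$, and the limit $m$ is reached with probability at most $1/T\le\varepsilon$. Fix an outcome $R^*$ for which it is not reached. For the unassigned points $w$ we then have
$$\mathbf E\,p_w<\tau,\qquad\sum_w\mathbf E\,p_w\le T. \tag{3}$$

There are $|\Gamma|+1$ computations that determine $f(u)h^H(u)$: one evaluation of $C$ for each $y\in\Gamma$, and the run of $L$ followed by the evaluation of $h(u)$. In the *ideal experiment*, each of these uses its own independent completion of $R^*$. Write $H_y$ for the completion used at $y$. A *collision* occurs when two of the computations ask the same unassigned point. By sampling oracle values lazily, we can couple the real and ideal experiments so that they agree unless the ideal one has a collision.

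In the ideal experiment, the labels are independent given $\mu$, and each has mean zero by the definition of $\psi$. So $f$ is a uniformly random function on $\{0,1\}^D$, independent of the learner's oracle. Unless the learner has queried a point with the same first $D$ bits as $u$, the label $f(u)$ is independent of $h(u)$. Hence the ideal value of $\mathbf E[f(u)h(u)]$ is at most $T/2^D\le\varepsilon$.

Next take distinct $y,y'\in\Gamma$. The strings $y\circ\mu$ and $y'\circ\mu$ are $\rho$-correlated with $|\rho|\le1-2r/D$, and the two evaluations are independent given $\mu$. By Theorem 3 and (3), they collide with probability at most
$$\sum_w\mathbf E_\mu\big[p_w(y\circ\mu)\,p_w(y'\circ\mu)\big]\le\sum_w(\mathbf E\,p_w)^{1+r/D}\le T\tau^{r/D}=T2^{-5D}.$$

Finally, consider a collision between the learner's computation and the evaluation at $y$. The labels other than $f(y)$ are jointly independent of $(\mu,H_y)$. Run the learner's computation twice, once with each possible value in place of $f(y)$. The two runs ask at most $4T$ oracle points in total, and this set of points is independent of $(\mu,H_y)$. By (3), the collision probability is at most $4T\tau$.

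Altogether a collision has probability at most $2^{2D}T2^{-5D}+2^D\cdot4T\tau\le\varepsilon$, and so it changes the expectation by at most $2\varepsilon$. Adding $\varepsilon$ for the ideal value and $\varepsilon$ for Step 1 proves the claim. ■

Claims 7 and 8 contradict (2), which proves the lemma. ■

### 3.3 Learning From Random Examples

**Proof of Theorem 5** Fix $H$ for which Lemma 6 holds, and put $\varepsilon=1/\lfloor n^a\rfloor$. Run the query learner with confidence parameter $\delta=\varepsilon$. In the concepts, the learner and its hypotheses, replace each call to $O$ by its implementation from $H$. Let $T=T(n)\ge\max(n,1/\varepsilon)$ bound the sizes of the resulting circuits. Since $\mathcal C$ is minor-closed, every concept in $\mathcal C_n$ satisfies the hypothesis of Lemma 6 when $n$ is large.

If $T$ is polynomial, then $D=O(\log n)$. Take $r=\lceil\zeta D\rceil$, where the constant $\zeta>0$ is small enough that $(eD/r)^r\le n^{(a-a')/2}$ for large $n$. The lemma gives approximating circuits of size $S=2^{O(D/\zeta)}$, which is polynomial. If $T$ is quasi-polynomial, take $r=1$. The approximation error is then $O(\varepsilon D^2)$, and $S=2^{O(D^2)}$ is quasi-polynomial.

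In both cases, for large $n$, every concept is within distance $n^{-a'}/2$ of an $H$-free circuit of size at most $S$. Draw $O(n^{2a'}(S+\log(1/\delta)))$ examples, and use $W$ to find the $H$-free circuit of size at most $S$ with the least empirical error. By Hoeffding's inequality and a union bound, with probability $1-\delta$ its error is within $n^{-a'}/2$ of the best such circuit. For the finitely many remaining $n$, learn the whole truth table. ■

Taking $O=H$, and labels given by a concept in the class, yields the barrier.

**Corollary 9** *There is an oracle relative to which one-way functions exist and the following holds. Every minor-closed class of polynomial-size circuits that is agnostically learnable with queries in polynomial time, to accuracy $n^{-a}$ for some $a>0$, is weakly PAC learnable from uniform examples in polynomial time. Hence no relativizing proof obtains Theorem 8 of Feldman (2009) with such a class.*

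Fully black-box constructions relativize (Reingold et al., 2004), so they are ruled out in particular.

## 4. Classes Closed Under Read-Once Substitutions

We now show that Theorem 5 depends on the ability to identify variables.

**Theorem 10** *Assume that there is a one-way function secure against quasi-polynomial-size circuits. Then there is a class $\mathcal G$ of polynomial-size circuits, closed under read-once substitutions, such that:*

1. *no quasi-polynomial-time algorithm weakly PAC learns $\mathcal G$ from uniform examples;*
2. *$\mathcal G$ is agnostically learnable with membership queries in quasi-polynomial time, to any accuracy $\varepsilon\ge n^{-\log n}$.*

*The proof relativizes.*

### 4.1 Background and Outline

Feldman's concepts, which build on an idea of Elbaz et al. (2007), multiply a pseudorandom mask by a parity. Queries that keep the input of the mask fixed can read the parity. The domain is divided into ordered parts, and the parity on each part encodes the keys of the earlier parts. Fixing the variables that select the first part leaves a bare pseudorandom function, so no learnable restriction-closed class contains these concepts.

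We keep the masks, the parities and the ordering, and make three changes.

- The part, which we call the *address*, is a linear hash of all the variables. Any substitution that leaves enough variables free then reaches many addresses.
- Each address masks a different set of variables, and its parities carry patterns that tell the other variables apart. This lets the learner recover an unknown renaming.
- Keys are spread over many inputs by a Reed–Solomon code, so they can be read even when few variables are free. The input of the mask is encoded along with them, which reveals the constants and negations.

To give a short description of all earlier keys we use the standard range keys of the Goldreich–Goldwasser–Micali tree (Kiayias et al., 2013).

### 4.2 The Construction

Assume that $n$ is large, and set
$$\ell=\lceil\log(n+1)\rceil,\qquad t=\ell^6,\qquad K=\ell^7,\qquad q=18\ell .$$
Take distinct nonzero $\omega_1,\dots,\omega_n\in GF(2^\ell)$. Let $M$ be the binary $t\times n$ matrix whose $i$-th column is $(\omega_i,\omega_i^2,\dots,\omega_i^{\ell^5})$. By the Vandermonde determinant, any $\ell^5$ columns are linearly independent, and any $\ell^3$ columns are independent already in the first $\ell^4$ rows. The *address* of $x$ is the first $\ell^4$ bits of $Mx$. Addresses are ordered lexicographically.

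A *design* assigns to each address $b$ a set $B_b\subseteq[n]$ and a binary $n\times(t+1)$ matrix $G_b$. A *pattern* of $b$ is a vector
$$G_bs+M^{\mathsf T}u,\qquad s\in\{0,1\}^{t+1}\setminus\{0\},\quad u\in\{0,1\}^t,$$
with its coordinates in $B_b$ replaced by $*$. A pattern *separates* two indices if it equals $0$ on one and $1$ on the other.

A *matching* is a set of $K$ disjoint pairs in $[n]$. An address $b$ *fails* a matching if $B_b$ contains none of its $2K$ elements, or if some pattern of $b$ separates none of its pairs. The design is *valid* if every matching is failed by fewer than $q$ addresses and every $B_b$ has at least $\sqrt n$ elements.

We generate designs from seeds. A seed is a polynomial of degree less than $2Kq$ over $GF(2^{t+2})$, so it has $\mathrm{polylog}(n)$ bits. Its value at the field element encoding $(b,i)$ specifies row $i$ of $G_b$ and whether $i\in B_b$.

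**Lemma 11** *Some seed generates a valid design.*

**Proof** For a random seed, the values at the points $(b,i)$ are uniform and $2Kq$-wise independent. Fix an address and a matching. For fixed $s\neq 0$ and $u$, the pairs are separated independently, each with probability $1/8$. So the address fails the matching with probability at most
$$4^{-K}+2^{2t+1}(7/8)^K\le2^{-\ell^4-K/6}.$$
These events are $q$-wise independent across addresses. Hence some $q$ addresses fail the matching with probability at most $2^{-Kq/6}=2^{-3\ell K}$. There are at most $2^{2\ell K}$ matchings, so the first condition holds with probability $1-o(1)$.

If $|B_b|<\sqrt n$, then $B_b$ misses at least half of all $2K$-element sets. It misses any fixed one with probability $4^{-K}$. Thus $\Pr[|B_b|<\sqrt n]\le2\cdot4^{-K}$, and a union bound over $b$ finishes the proof. ■

Label a binary tree of depth $\ell^4$ by placing $\kappa\in\{0,1\}^n$ at the root and applying the length-doubling generator at each node. Let $d_b$ be the label of leaf $b$. Let $\kappa_{<b}$ list the labels of the left siblings of the nodes on the path to $b$. These keys have two properties.

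- **(K1)** From $\kappa_{<b}$ one can efficiently compute $d_{b'}$ and $\kappa_{<b'}$ for every $b'<b$. This is because the path to $b'$ leaves the path to $b$ at one of the listed nodes.
- **(K2)** For random $\kappa$, the key $d_b$ is indistinguishable from uniform given $\kappa_{<b}$. To see this, replace the generator's outputs along the path by uniform strings, one level at a time from the root.

Fix a valid design and a key $\kappa$. For an input $x$ with address $b$, let $e=Mx$, viewed as an element of $GF(2^t)$, and let $z=x\wedge B_b$. Let $P_{b,z}$ be the polynomial over $GF(2^t)$ whose coefficients are the bits of $(z,\kappa_{<b})$. Its degree is less than $n^2$. Define
$$g(x)=\pi_{d_b}(z)\cdot\chi_{G_b(1,\,P_{b,z}(e))}(x). \tag{4}$$
The class $\mathcal G_n$ consists of all read-once substitutions into these functions, over all keys and all seeds of valid designs. It is closed under read-once substitutions, and its members have polynomial-size circuits.

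### 4.3 Hardness of Learning $\mathcal G$ From Random Examples

**Theorem 12** *Under the assumption of Theorem 10, no quasi-polynomial-time algorithm weakly PAC learns $\mathcal G$ from uniform examples.*

**Proof** Fix a valid design, choose $\kappa$ at random, and draw quasi-polynomially many uniform examples of $g$. We show that their labels are indistinguishable from independent coins. This suffices, since testing a weak learner's hypothesis on held-out examples would distinguish the two cases.

For $0\le j\le2^{\ell^4}$, let hybrid $j$ label the examples with address less than $j$ by $g$, and the others by independent coins. Hybrids $j$ and $j+1$ differ only at address $j$. By (K1), $\kappa_{<j}$ suffices to compute all labels at smaller addresses, as well as the parity factor in (4) at address $j$. By (K2) and the security of $\pi$, we may therefore replace $\pi_{d_j}$ in hybrid $j+1$ by a random function.

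After this replacement, the labels at address $j$ are independent coins unless two examples agree on $B_j$. Each pair of examples does so with probability at most $2^{-\sqrt n}$. Thus adjacent hybrids are indistinguishable, and there are only quasi-polynomially many hybrids. ■

### 4.4 Agnostic Learning of $\mathcal G$ with Membership Queries

The learner does not know which of its variables feed a mask, so it cannot hold them fixed. Instead it searches for subcubes of Fourier indices. The *weight* of a set of indices is the sum of $\hat\phi(\alpha)^2$ over that set.

**Lemma 13** *Given membership queries and $w\le1/2$, one can compute in time $n^{O(\log(1/w))}$ a list that, with probability $1-2^{-n}$, meets every subcube of weight at least $w$.*

**Proof** Consider the subcube that agrees with a vector $a$ on a set $J$, where $a$ is zero outside $J$. Its weight is $\mathbf E[\phi(y)\phi(y')\chi_a(y\oplus y')]$, where $y$ is uniform and $y'$ is obtained by resampling the coordinates in $J$. So weights can be estimated with queries (Kushilevitz and Mansour, 1993).

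For every subcube of codimension at most $\log_{3/2}(1/w)$, list one of its points as follows. For each free coordinate, estimate to within $w/8$ the weights of the two halves that it defines, and choose the value with the larger estimate.

Let $V$ be a subcube of weight at least $w$. Start with $V_0$ equal to the whole cube. As long as imposing one of the constraints of $V$ reduces the weight of $V_0$ to at most $2/3$ of its value, impose it. The weight stays between $w$ and $1$, so this stops within $\log_{3/2}(1/w)$ steps. For every remaining constraint of $V$, the correct half of $V_0$ now outweighs the other by more than $w/3$. Hence the point listed for $V_0$ lies in $V$. ■

**Theorem 14** *The class $\mathcal G$ is agnostically learnable with membership queries in quasi-polynomial time, for every $\varepsilon\ge2^{-\ell^2}$.*

**Proof** Let $c\in\mathcal G_n$ be optimal. We produce quasi-polynomially many candidates such that, with probability $1-o(1)$, one of them satisfies
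$$\langle\phi,h\rangle\ge\langle\phi,c\rangle-\varepsilon. \tag{5}$$
Its error is within $\varepsilon/2$ of optimal. We repeat this $O(\log(1/\delta))$ times, estimate the error of every candidate to within $\varepsilon/4$, and return the best. Below, to *guess* $\mathrm{polylog}(n)$ bits means to try all their values, with a quasi-polynomial time limit on each branch.

Write $c(y)=g(\Lambda y\oplus v)$, where $\Lambda$ is a binary matrix with at most one $1$ in each row and each column. Let $F\subseteq[n]$ be the set of its nonzero rows. Put $\iota(k)=i$ if $\Lambda_{ik}=1$, and $\iota(k)=0$ if column $k$ is zero.

For every set of $2K$ variables, we include as a candidate the function of those variables that best fits a sample of size $\mathrm{poly}(n,2^K,1/\varepsilon)$. This gives (5) if $|F|<2K$. So assume that $|F|\ge2K$, and fix a matching inside $F$.

Let $e(y)=M(\Lambda y\oplus v)$, and let $b(y)$ be the corresponding address. By the rank property of $M$, the address $b(y)$ is uniform on a set of at least $2^{\ell^3}$ values. Call such a value $b$ *live* if
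$$\mathbf E[\phi(y)c(y)\mid b(y)=b]\ge\varepsilon/8 .$$
If less than an $\varepsilon/4$ fraction of the values are live, then $\langle\phi,c\rangle\le\varepsilon/2$. In that case one of the two constant functions, which we also include, satisfies (5).

Otherwise, call an address *usable* if it is live and does not fail the fixed matching. There are at least $2^{\ell^3-\ell^2-2}-q\ge q$ usable addresses. Fix distinct usable addresses $b_1,\dots,b_q$, with $b_1$ the largest usable address. The learner guesses these addresses and the seed of the design. Each pattern of a usable $b$ separates a pair inside $F$, and so
$$G_bs+M^{\mathsf T}u\ \text{ is nonzero on }F\setminus B_b\quad\text{for all }s\ne0\text{ and all }u. \tag{6}$$

**Claim 15** *With probability $1-o(1)$, the learner obtains $\Lambda$ after guessing $\mathrm{polylog}(n)$ further bits.*

**Proof** Extend every pattern $p$ by $p(0)=0$. Say that $\alpha\in\{0,1\}^n$ *fits* $p$ if $p(\iota(k))\in\{\alpha_k,*\}$ for all $k$. The vectors that fit $p$ form a subcube.

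Let $b$ be usable, and put $c_b(y)=c(y)\,\mathbf 1[b(y)=b]$. By (4), the product of $g(x)$ with the indicator of address $b$ equals
$$\sum_{e,\sigma}\mathbf 1[Mx=e]\ \mathbf 1[P_{b,z}(e)=\sigma]\ \pi_{d_b}(z)\ \chi_{G_b(1,\sigma)}(x),$$
where $e$ ranges over the strings with prefix $b$. The first factor is a linear combination of the characters $\chi_{M^{\mathsf T}u}$. The next two factors depend only on the variables in $B_b$. Therefore every index in the Fourier support of $c_b$ fits a pattern of $b$.

Since $b$ is live, $\langle\phi,c_b\rangle\ge\xi:=\varepsilon2^{-\ell^4}/8$. By Cauchy–Schwarz, the Fourier support of $c_b$ has weight at least $\xi^2$. So for some pattern of $b$, the vectors that fit it have weight at least $w=\xi^22^{-2t-1}$. Apply Lemma 13 with this $w$. For each $j\le q$, the list contains a vector $\alpha^j$ that fits some pattern $p_j$ of $b_j$. Guess its position in the list and the pair $(s,u)$ that defines $p_j$.

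Take a maximal collection of disjoint pairs in $[n]$ that are separated by none of $p_1,\dots,p_q$. By validity it has fewer than $K$ pairs. At most one index outside these pairs is separated from $0$ by no $p_j$, since two such indices would form another unseparated pair. Thus there is a set $E$ of fewer than $2K$ indices such that any two elements of $I=([n]\setminus E)\cup\{0\}$ are separated by some $p_j$.

Guess $E$ and the rows of $\Lambda$ that it indexes. For every $k$ with $\iota(k)\notin E$, the value $\iota(k)$ is the unique $i\in I$ such that $p_j(i)\in\{\alpha^j_k,*\}$ for all $j$. This determines $\Lambda$. ■

**Claim 16** *Given $\Lambda$, with probability $1-o(1)$ the learner obtains $v$ and $\kappa_{<b_1}$ after guessing $\mathrm{polylog}(n)$ further bits.*

**Proof** Guess $Mv$, so that $e(y)$ and $b(y)$ can be computed. Fix $b\in\{b_1,\dots,b_q\}$. Choose $y^0$ uniformly subject to $b(y^0)=b$, and let
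$$Y=\{y:\ b(y)=b,\ \ (\Lambda y)\wedge B_b=(\Lambda y^0)\wedge B_b\}.$$
The mask input $z$ is constant on $Y$, and hence so is the polynomial $P=P_{b,z}$. With probability at least $\varepsilon/16$ over $y^0$, the mean of $\phi c$ on $Y$ is at least $\varepsilon/16$. We try $O(n/\varepsilon)$ choices of $y^0$, and analyze one for which this holds.

The value of $e(y)$ partitions $Y$ into $N$ affine subspaces $Y_e$ of equal size. Taking $u=0$ in (6) shows that $G_b$, restricted to the rows in $F\setminus B_b$, is injective. So $|F\setminus B_b|\ge t+1\ge\ell^5$, and the rank property of $M$ gives $N\ge2^{\ell^5-\ell^4}$. The mean of $\phi c$ is at least $\varepsilon/32$ on at least $\varepsilon N/32$ of these subspaces.

For $\sigma\in GF(2^t)$ let $\lambda_\sigma(y)=\chi_{G_b(1,\sigma)}(\Lambda y)$. On $Y_e$ we have $c=\pm\lambda_{P(e)}$. The functions $\lambda_\sigma$ are orthonormal on $Y_e$. Indeed, the product $\lambda_\sigma\lambda_{\sigma'}$ is either balanced or constant there. It is constant only if $G_b(0,\sigma+\sigma')$ agrees with some $M^{\mathsf T}u$ on $F\setminus B_b$, which (6) excludes when $\sigma\ne\sigma'$.

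For all $e$ and $\sigma$, use queries to estimate the mean of $\phi\lambda_\sigma$ on $Y_e$ to within $\varepsilon/128$. Keep the pair $(e,\sigma)$ if the estimate has absolute value at least $3\varepsilon/128$. By Bessel's inequality we keep at most $(64/\varepsilon)^2N$ pairs. The polynomial $P$ passes through at least $\varepsilon N/32$ of them, and for large $n$,
$$\varepsilon N/32>\sqrt{n^2(64/\varepsilon)^2N}.$$
So Theorem 4 produces a list containing $P$. Guess the successful trial and the position of $P$ in its list. The coefficients of $P$ give $\kappa_{<b}$ and $z$, and hence
$$v\wedge B_b=z\oplus\big((\Lambda y^0)\wedge B_b\big).$$

Do this for each of $b_1,\dots,b_q$. Fewer than $2K$ indices lie outside $B_{b_1}\cup\dots\cup B_{b_q}$, since otherwise all $q$ addresses would fail a common matching. Guess the bits of $v$ at those indices. ■

By (K1), the learner can now evaluate $c(y)$ whenever $b(y)<b_1$. It adds the two candidates that equal $c$ on these inputs and are constant on the rest. One of the two constants has nonnegative correlation with $\phi$ on the rest. Among the addresses $b\ge b_1$, at most $q$ are live, namely $b_1$ and those that fail the fixed matching. For the better candidate $h$ we therefore have
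$$\langle\phi,c\rangle-\langle\phi,h\rangle\le\varepsilon/8+q2^{-\ell^3}\le\varepsilon,$$
which is (5). ■

Theorems 12 and 14 use the generator only as a black box, and together they prove Theorem 10. In particular, the quasi-polynomial statement of Theorem 5 becomes false for $O=H$ if minors are replaced by read-once substitutions.

## 5. Discussion

These results help to explain why the known separations for familiar classes rest on specific hardness assumptions. Black-box cryptography can produce a separating class that tolerates fixing, negating and renaming variables, at least in quasi-polynomial time. Once variables can be identified, agnostic learnability forces every concept to be close to a circuit that does not call the cryptographic primitive.

Two questions remain. First, we do not know whether Theorem 10 has a polynomial-time version under ordinary one-way functions. Second, our polynomial-time barrier needs inverse-polynomial accuracy, which is the regime of Feldman's theorem. For a polynomial-time learner with coarser accuracy $\varepsilon$, Lemma 6 with $r=1$ gives only a quasi-polynomial-time simulation, with accuracy $O(\varepsilon\log^2n)$. It would be interesting to know whether one-way functions yield a minor-closed separating class for constant $\varepsilon$.
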